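# How Many Pathways Does a New Task Need? Transfer from Supernets with Unknown Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In multipath multitask learning (MTL), each task places its own head on one pathway of a shared supernet. The existing transfer guarantee for linear supernets requires the true pathways of the source tasks. Without them, an optimal supernet may contain no pathway that suits a new task. We ask how many learned pathways the new task must combine to repair this. For Gaussian or Gaussian-perturbed source heads the answer is two, for arbitrary nonlinear modules and any depth, whereas one pathway can be exponentially worse. For general isotropic heads, the worst-case answer is of the order of their Poincaré constant $\kappa$. The same constant gives the information-theoretic price of unknown routing. With $r$-dimensional heads and pathway set $\mathcal A$, the minimax number of target samples at fixed accuracy is $\Theta(r+\kappa\log|\mathcal A|)$. Under the usual covariance notion of task diversity alone, it is $\Theta(r\log|\mathcal A|)$.

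## 1 Introduction

A supernet with $L$ layers and $K$ modules per layer stores $K^L$ representations, one for each pathway. Li and Oymak (2023) developed a statistical theory for training such a model on many tasks and reusing it for a new one. In their transfer procedure, the new task selects a single pathway and fits a linear head. Its sample size scales with $r+\log|\mathcal A|$, the head dimension plus the description length of a pathway.

Their end-to-end guarantee assumes that the learner knows which pathway generated each source task. Their Appendix E shows why. A supernet can fit every source task while grouping the tasks incorrectly, and the target then lies far from every learned pathway.

In that example, however, the features needed by the target have all been learned. They are spread over two pathways. This suggests the following question.

> **Q:** When source pathways are unknown, how many learned pathways must a new task combine, and what does this cost in target samples?

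Combining all pathways would discard the benefit of routing, so a useful answer must not grow with $|\mathcal A|$. Our contributions are the following.

• **Two pathways for Gaussian heads.** Every supernet with small average source risk approximates every head on a typical true pathway by a sum of two learned pathways (Theorem 1). The risk grows by a factor $O(r)$, as in MTL with a single representation. With one pathway, the factor can be exponential in the depth (Theorem 2).

• **General heads.** If the head distribution has Poincaré constant $\kappa$, then $O(\kappa\log(1/\varepsilon))$ pathways give the same bound up to an additive $\varepsilon$, and $\Omega(\kappa)$ can be necessary (Theorem 3). This yields transfer guarantees even when no two source tasks share a pathway (Theorem 4).

• **The price of unknown routing.** With unlimited source data and a fixed small target error, we obtain the following target sample sizes (Theorems 5 and 6). The lower bounds apply to all algorithms.

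| Source pathways | Source heads | Target samples |
|---|---|---|
| known | well-conditioned | $O(r+\log\lvert\mathcal A\rvert)$ |
| unknown | isotropic, Poincaré constant $\kappa\le r$ | $\Theta(r+\kappa\log\lvert\mathcal A\rvert)$ |
| unknown | well-conditioned | $\Theta(r\log\lvert\mathcal A\rvert)$ |

Bounded fourth moments cannot replace the Poincaré condition (Theorem 7).

## 2 Setup and Problem Formulations

**Notation.** We write $a\wedge b=\min(a,b)$ and $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim$ hide universal constants only. The orthogonal projection onto a subspace $S$ is $P_S$.

**Setup.** A supernet $\phi$ has $K_\ell$ modules in layer $\ell\in[L]$. Each pathway $\alpha\in\mathcal A=[K_1]\times\dots\times[K_L]$ composes one module per layer into a representation $\phi_\alpha:\mathcal X\to\mathbb R^r$. Heads are linear and the loss is quadratic. All tasks share one input distribution, so excess risk is squared distance in the corresponding $L^2$ space. Define
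$$
\mathcal V_\alpha(\phi)=\{h^\top\phi_\alpha:h\in\mathbb R^r\},\qquad 
\mathcal U_k(\phi)=\bigcup_{\beta_1,\dots,\beta_k\in\mathcal A}\big(\mathcal V_{\beta_1}(\phi)+\dots+\mathcal V_{\beta_k}(\phi)\big).
$$
Thus $\mathcal U_k(\phi)$ consists of the predictors that use at most $k$ pathways.

Tasks come from a ground-truth supernet $\bar\phi$. We write $F_\alpha h=h^\top\bar\phi_\alpha$ and normalize so that $\|F_\alpha\|\le1$.

**Problem (1): MTL with unknown pathways.** A source task has regression function
$$\theta=F_\alpha z/\sqrt r,\qquad \alpha\sim\pi,\quad z\sim\nu_\alpha .$$
The pathway distribution $\pi$ is arbitrary. The learner sees $N$ samples from each of $T$ independent tasks $\theta_1,\dots,\theta_T$, without their pathways. It returns a supernet $\hat\phi$ and predictors $\hat\theta_t\in\mathcal U_1(\hat\phi)$. We measure the error on the training tasks and on a fresh task by
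$$
\mathcal R_{\rm MTL}=\frac1T\sum_{t=1}^T\|\hat\theta_t-\theta_t\|^2,\qquad 
\mathcal E_b(\phi)=\mathbb E\big[\operatorname{dist}(\theta,\mathcal U_1(\phi))^2\wedge b\big].
$$
The untruncated risk is $\mathcal E=\mathcal E_\infty\ge\mathcal E_b$.

**Problem (2): Transfer with $k$ pathways.** The target is $\theta_{\mathcal T}=F_{\alpha_{\mathcal T}}h_{\mathcal T}$, where $\alpha_{\mathcal T}\sim\pi$. As in Li and Oymak (2023), its head need not resemble a source head. It is any vector with $\|h_{\mathcal T}\|\le1$, and it may depend on $\alpha_{\mathcal T}$.

Given $M$ target samples, *$k$-pathway transfer* runs least squares over the elements of $\mathcal U_k(\hat\phi)$ of norm at most one. The excess risk of a target predictor $\hat\theta$ is $\mathcal R_{\mathcal T}=\|\hat\theta-\theta_{\mathcal T}\|^2$.

## 3 Main Results

The results of this section hold for arbitrary modules and do not depend on how $\phi$ was trained. They control the following version of supernet bias.

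**Definition 1 ($k$-pathway bias).**
$$\operatorname{Bias}_k(\phi)=\mathbb E_{\alpha\sim\pi}\ \sup_{\|h\|\le1}\operatorname{dist}(F_\alpha h,\mathcal U_k(\phi))^2 .$$

### 3.1 Results for Gaussian Heads

**Theorem 1.** *Suppose each $\nu_\alpha$ is the convolution of an arbitrary distribution with $\mathcal N(0,\lambda^2I_r)$, where $\lambda>0$. Then every supernet $\phi$ obeys*
$$\operatorname{Bias}_2(\phi)\le\frac{16r}{\lambda^2}\,\mathcal E_{\lambda^2/r}(\phi).$$
*In particular, $\operatorname{Bias}_2(\phi)\le16r\,\mathcal E(\phi)$ when $\nu_\alpha=\mathcal N(0,I_r)$.*

This is a task-diversity inequality with no dependence on the number of pathways. The proof writes the target head as a difference of two typical source heads, both of which $\phi$ fits well. The factor $r$ is needed even when $|\mathcal A|=1$: deleting one of $r$ orthonormal features gives $\mathcal E=1/r$ and bias one.

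No comparable inequality holds for a single pathway.

**Theorem 2.** *Let $L$ be even, $r>L/2$, $K_\ell=2$ and $\nu_\alpha=\mathcal N(0,I_r)$. There are linear supernets $\bar\phi,\phi$ with the same architecture such that*
$$r\,\mathcal E(\phi)\lesssim e^{-cL}\qquad\text{and}\qquad\operatorname{Bias}_1(\phi)\ge1/2,$$
*where $c>0$ is universal.*

### 3.2 Results for General Heads

**Assumption 1.** Each $\nu_\alpha$ has mean zero and identity covariance, and satisfies $\operatorname{Var}f(z)\le\kappa\,\mathbb E\|\nabla f(z)\|^2$ for all smooth Lipschitz $f$.

Linear functions show that $\kappa\ge1$. The distributions may be singular and may vary with the pathway.

**Theorem 3.** *Under Assumption 1, every supernet $\phi$ and every $k\ge1$ obey*
$$\operatorname{Bias}_k(\phi)\le576\,r\,\mathcal E_{\kappa/r}(\phi)+8e^{-k/(150\kappa)}.$$
*Conversely, for every integer $\kappa\in[r]$, there are a linear ground truth satisfying Assumption 1 and a supernet $\phi$ of the same architecture with $\mathcal E(\phi)=0$ and $\operatorname{Bias}_k(\phi)\ge1-k/\kappa$ for all $k$.*

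Note that $\kappa$ sets the number of pathways, while the factor multiplying the source risk remains $O(r)$. Three remarks describe the scope of the assumption.

• **Log-concave heads.** The KLS theorem bounds the Poincaré constant of every isotropic log-concave distribution by a universal constant (see Bizeul, Klartag and Lehec 2026, Theorem 1.1). For such heads, $O(\log(1/\varepsilon))$ pathways make the last term at most $\varepsilon$.

• **Heads on a union of lines.** Let $v$ be a random unit vector with $\mathbb Evv^\top=I_r/r$, and let $g\sim\mathcal N(0,1)$ be independent of it. Then $z=\sqrt r\,gv$ satisfies Assumption 1 with $\kappa=r$. Indeed, $\mathbb E\psi(g)^2\le\mathbb E\psi'(g)^2$ whenever $\psi(0)=0$, by the Gaussian Poincaré inequality for the odd extension of each half of $\psi$. Hence
$$\operatorname{Var}f(z)\le\mathbb E(f(z)-f(0))^2\le r\,\mathbb E\|\nabla f(z)\|^2.\tag{1}$$

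• **Unit-norm heads.** Multiplying $z$ by an independent scalar with unit second moment does not increase $\mathcal E_b$, because $\mathcal U_1$ is a union of subspaces and $x\wedge b$ is concave. So the bounds for standard Gaussian heads also hold for heads uniform on the unit sphere. Likewise, the bounds with $\kappa=r$ hold for all unit-norm heads with second moment $I_r/r$.

## 4 Guarantees for Linear Representations

From now on, the modules of layer $\ell$ are $p_\ell\times p_{\ell-1}$ matrices of operator norm at most one, with $p_0=p$ and $p_L=r$. We identify tasks with vectors in $\mathbb R^p$, so $F_\alpha$ is the transposed product of the modules along $\alpha$. Samples follow $y=\theta^\top x+\zeta$, with independent $x\sim\mathcal N(0,I_p)$ and $\zeta\sim\mathcal N(0,1)$. Let $D=\sum_\ell K_\ell p_\ell p_{\ell-1}$ be the number of supernet weights.

**Theorem 4.** *Consider any MTL algorithm whose heads have norm at most $R$, where $R\ge1$. Set $\widetilde D=D\log(6rLRT)$.*

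*(a) If $\nu_\alpha=\mathcal N(0,I_r)$, or the heads are uniform on the unit sphere, two-pathway transfer obeys*
$$\mathbb E\mathcal R_{\mathcal T}\lesssim r\,\mathbb E\mathcal R_{\rm MTL}+\frac{\widetilde D}{T}+\frac{r+\log|\mathcal A|}{M}.$$

*(b) Under Assumption 1, transfer with $k=\lceil150\kappa\log(2M)\rceil$ pathways obeys*
$$\mathbb E\mathcal R_{\mathcal T}\lesssim r\,\mathbb E\mathcal R_{\rm MTL}+\frac{\kappa\widetilde D}{T}+\kappa\log(2M)\,\frac{r+\log|\mathcal A|}{M}.$$

The first term can be controlled without knowing the pathways, for instance by the following standard estimate.

**Lemma 1.** *If the true heads have norm at most one, empirical risk minimization over modules, pathways and heads of norm at most one obeys*
$$\mathbb E\mathcal R_{\rm MTL}\lesssim\frac{(D+Tr)\log(6LpNT)+T\log|\mathcal A|}{NT}.$$

Theorem 4 of Li and Oymak (2023) also multiplies the MTL risk by $r$. It needs known pathways and at least $r$ tasks on each pathway in use. In our theorem, the required number of tasks depends on the number of weights. It can be exponentially smaller than the support of $\pi$, in which case the target typically lies on a pathway that no source task used.

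We next return to their diversity condition, in which the source tasks are fixed.

**Assumption 2.** The source tasks are $\theta_t=F_{\bar\alpha_t}\bar h_t$ with $\|\bar h_t\|=1$. If $n_\alpha$ tasks use pathway $\alpha$, then $\sum_{t:\bar\alpha_t=\alpha}\bar h_t\bar h_t^\top\succeq c_0(n_\alpha/r)I_r$, where $c_0\in(0,1]$. The target pathway has distribution $\pi(\alpha)=n_\alpha/T$.

Our lower bounds use the *uniform architecture of width $p$*, in which $K_\ell=K\ge2$ and $p_0=\dots=p_{L-1}=p$.

**Theorem 5.** *Under Assumption 2, there is a randomized estimator that uses only $\hat\theta_1,\dots,\hat\theta_T$ and the target data, and obeys*
$$\mathbb E\mathcal R_{\mathcal T}\lesssim\frac r{c_0^2}\,\mathbb E\mathcal R_{\rm MTL}+\frac{r\log(2|\mathcal A|/c_0)}{M}.$$
*Conversely, take a uniform architecture of width $p\ge rLK+r$, with $c_0=1$ and $T=r|\mathcal A|$. Every estimator, even one given $\theta_1,\dots,\theta_T$ exactly, has worst-case risk*
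$$\mathbb E\mathcal R_{\mathcal T}\ge\frac1{40}\Big(1\wedge\frac{r\log|\mathcal A|}{M}\Big).$$

Transfer is therefore possible under their diversity condition without knowledge of the source pathways. The cost is that the sum $r+\log|\mathcal A|$ becomes a product.

## 5 Insights from the Minimax Risk

To isolate the cost of unknown routing, give the learner the exact distribution of the source task $\theta$. Let $M^\star(\varepsilon)$ be the least $M$ for which some such learner achieves $\mathbb E\mathcal R_{\mathcal T}\le\varepsilon$, for all ground truths satisfying Assumption 1 and all target heads. Lower bounds in this model hold for every $N$ and $T$.

**Theorem 6.** *Let $\kappa\in[r]$ and $0<\varepsilon<1/40$. For a uniform architecture of width $p\ge\kappa LK+r$,*
$$\frac{r+\kappa\log|\mathcal A|}{\varepsilon}\ \lesssim\ M^\star(\varepsilon)\ \lesssim\ \frac{r+\kappa\log|\mathcal A|\cdot\log\big(2(r\wedge\varepsilon^{-1})\big)}{\varepsilon}.$$
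*The upper bound holds for every architecture.*

A learner given the joint distribution of $(\alpha,\theta)$ knows the subspace of every pathway in use. By Lemma 2 below, it needs only $O((r+\log|\mathcal A|)/\varepsilon)$ samples. Hiding the pathways thus multiplies the routing cost by $\kappa$ and leaves the head cost unchanged.

In the hard instance, $\kappa$ features are never active in the same source task. The source data reveal every version of each feature, but not which versions belong together. The target must then identify $\kappa$ pathways separately.

Those heads also have fourth moments of order $\kappa$, so one might suspect that the cost comes from heavy tails. The next result shows that a polynomial cost remains when fourth moments are bounded.

**Theorem 7.** *Let $r\ge4$ be a perfect square. There is a distribution on $\{\pm1\}^r$ with mean zero, identity covariance and $\mathbb E(u^\top z)^4\le9\|u\|^4$ that has the following property. Take it as the head distribution of every pathway, in the uniform architecture of width $Lr$ with a suitable $K=r^{O(1)}$. For $M\ge Lr$, every learner given the distribution of $\theta$ has worst-case risk*
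$$\mathbb E\mathcal R_{\mathcal T}\gtrsim\frac{\sqrt r}{\log r}\cdot\frac{\log|\mathcal A|}{M}.$$

## 6 Related Work

• **Multitask representation learning.** Baxter (2000) and Maurer et al. (2016) treat targets drawn from the source distribution. Du et al. (2021) and Tripuraneni et al. (2020) allow arbitrary target heads under task diversity, and Cai et al. (2026) give sharp rates for estimating a shared subspace. These works use one shared representation. The closest work is Li and Oymak (2023), whose model we adopt. Their counterexample concerns one regrouping of two clusters under single-pathway transfer. Our constructions for Theorems 3, 5 and 6 extend that regrouping idea.

• **Combining and identifying modules.** Yu et al. (2017) combine cluster models for few-shot learning, and Gesmundo (2023) combines trained pathways. Both works are empirical. Schug et al. (2024) prove identifiability for linear hypernetworks under a connected-support condition. Assumption 1 plays a related, quantitative role, although Theorems 1 and 3 do not identify the modules. List-decodable subspace recovery (Bakshi and Kothari 2021) finds subspaces from unlabeled points, with algorithmic guarantees that we do not provide. Applied here, it needs many tasks on each pathway to be recovered.

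• **Proof techniques.** Theorem 1 uses the Gaussian form of Steinhaus's difference-set argument (see Song 2026, Lemma 1.2), in the spirit of self-correction (Blum et al. 1993). Theorem 3 combines a transport inequality of Ding (2015) and Liu (2020) with Maurey's sampling method (Pisier 1981). Theorem 5 uses rescaled volume sampling (Dereziński et al. 2022). Theorem 6 uses the contraction argument of randomized Kaczmarz (Strohmer and Vershynin 2009). Lemma 2 is a standard model selection bound in the style of Birgé and Massart (2001).

## 7 Discussion

A supernet that fits its source tasks can transfer without having found their true grouping, provided the target may combine pathways. Several questions remain open.

First, the bounds in Theorem 6 match for fixed accuracy or fixed $r$, and otherwise differ by a logarithm. Second, the target term in Theorem 4(b) contains $\kappa r$ in place of $r$. It matches the lower bound up to $\log M$ only when $\kappa=O(1)$ or $\log|\mathcal A|\gtrsim r$. Third, we do not know the price of unknown routing for general subgaussian heads. Finally, our estimators search over exponentially many candidates, and we make no claim of computational efficiency.

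## Organization of the Supplementary Material

1. Appendix A proves three standard lemmas and constructs the instance shared by our lower bounds.
2. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively.

## A Supporting Lemmas

**Lemma 2 (Regression over a list).** *Let $W_1,W_2,\ldots$ be subspaces of dimension at most $d$, where $d\ge1$, chosen independently of the target data. Let $\sum_je^{-\Lambda_j}\le1$. There is an estimator with*
$$\mathbb E\mathcal R_{\mathcal T}\lesssim\inf_j\Big\{\operatorname{dist}(\theta_{\mathcal T},W_j)^2+\frac{d+\Lambda_j}{M}\Big\}.\tag{2}$$
*If all $\Lambda_j$ are equal, least squares over the unit ball of $\bigcup_jW_j$ attains (2).*

*If the learner can sample a subspace of dimension at most $d$ that lies within squared distance $\beta$ of $\theta_{\mathcal T}$ with probability at least $q$, then it can attain*
$$\mathbb E\mathcal R_{\mathcal T}\lesssim\beta+\frac{d+\log(1/q)}{M}.\tag{3}$$

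**Proof.** Let $X$ be the target design matrix. Minimize $\|y-X\theta\|^2+12\Lambda_j$ over indices with $\Lambda_j\le M/100$ and over $\theta\in W_j$ with $\|\theta\|\le1$. Return zero if no index is eligible.

Fix an index $i$ and put $\theta_0=P_{W_i}\theta_{\mathcal T}$. Since the risk is at most four, we may assume $d+\Lambda_i\le M/100$. The space $W_j^+=W_j+\operatorname{span}(\theta_0,\theta_{\mathcal T})$ has dimension at most $3d$. Let $G_j$ be the norm of the projection of the noise onto $XW_j^+$. Then $\mathbb Ee^{G_j^2/4}\le2^{3d/2}$, so $Y=\max_j(G_j^2-4\Lambda_j)$ satisfies $\mathbb EY_+\lesssim d$.

Put $a=\|X(\hat\theta-\theta_{\mathcal T})\|$ and $b=\|X(\theta_0-\theta_{\mathcal T})\|$. Optimality of $(\hat\jmath,\hat\theta)$ gives
$$a^2+12\Lambda_{\hat\jmath}\le b^2+12\Lambda_i+2G_{\hat\jmath}(a+b)\le\tfrac12a^2+2b^2+12\Lambda_i+3G_{\hat\jmath}^2 .$$
Hence $\mathbb Ea^2\lesssim M\|\theta_0-\theta_{\mathcal T}\|^2+\Lambda_i+d$.

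The least singular value of $X$ on $W_j^+$ is at least $\sqrt M-\sqrt{3d}-t$ with probability at least $1-e^{-t^2/2}$. At most $e^{M/100}$ indices are eligible. Therefore $a^2\ge M\mathcal R_{\mathcal T}/4$ outside an event of probability at most $e^{-M/100}$, and (2) follows.

For (3), sample the $W_j$ independently and take $\Lambda_j=\log(2j^2)$. The first successful index $J$ has $\mathbb E\log J\le\log\mathbb EJ\le\log(1/q)$. ∎

**Lemma 3 (Transport inequality).** *Let $\nu$ satisfy Assumption 1. If $|G|\le1/2$ and $\int G\,d\nu=0$, there is a coupling of $z\sim\nu$ and $z'\sim(1+G)\nu$ with $\mathbb E\|z'-z\|^2\le2\kappa\int G^2d\nu$.*

**Proof.** We include the argument because our distributions may be singular. It uses only the Poincaré inequality and finite second moments.

First suppose $\nu$ has a density. By mollification, the Poincaré inequality extends to Lipschitz functions. For bounded Lipschitz $g$, the Hopf–Lax function $g_t(x)=\inf_y\{g(y)+\|x-y\|^2/(2t)\}$ is Lipschitz in $(t,x)$, and $\partial_tg_t=-\|\nabla g_t\|^2/2$ almost everywhere. With norms taken in $L^2(\nu)$, for almost every $t\in[0,1]$,
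$$\frac d{dt}\int g_t(1+tG)\,d\nu\le-\tfrac14\|\nabla g_t\|^2+\sqrt\kappa\,\|G\|\,\|\nabla g_t\|\le\kappa\|G\|^2 .$$
Integrating in $t$ and applying Kantorovich duality gives the claim.

In general, convolve both measures with $\mathcal N(0,\delta I)$. The Poincaré constant becomes at most $\kappa+\delta$, and $G$ is replaced by a conditional expectation of itself. Now let $\delta\to0$. ∎

**Lemma 4 (Coordinatewise Fano inequality).** *Let $w$ be uniform on $[Q]^n$, with $Q\ge2$. Suppose $\theta_{\mathcal T}$ has $n$ disjoint coordinate blocks, where block $i$ depends only on $w_i$ and its $Q$ values have pairwise squared distance at least $\gamma$. If $I(w;\mathrm{data})\le\frac14n\log Q$, then every estimator has $\mathbb E\mathcal R_{\mathcal T}\ge n\gamma/40$.*

**Proof.** Decode each $w_i$ by the nearest block value. Each mistake contributes at least $\gamma/4$ to the risk. Let $\bar q$ be the average probability of a mistake. Independence gives $\sum_iI(w_i;\mathrm{data})\le I(w;\mathrm{data})$. Fano's inequality and concavity of the binary entropy $H_2$ then give
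$$\tfrac34\log Q\le H_2(\bar q)+\bar q\log Q.$$
Since $H_2(0.1)<0.47\log2$, this forces $\bar q\ge0.1$. ∎

**The shifted supernet.** Fix $\kappa\in[r]$, $\rho\in(0,1]$ and shifts $s\in\mathbb Z_K^{L\times\kappa}$. Choose distinct coordinate vectors $o_1,\dots,o_r$ and $e_{\ell,j,a}$ in $\mathbb R^p$, where $\ell\in[L]$, $j\in[\kappa]$ and $a\in\mathbb Z_K$. Define an isometry $J:\mathbb R^r\to\mathbb R^p$ by
$$Je_j=\sqrt{1-\rho^2}\,o_j+\frac\rho{\sqrt L}\sum_\ell e_{\ell,j,0}\quad(j\le\kappa),\qquad Je_j=o_j\quad(j>\kappa).$$
Let $\Pi_\ell^a$ send $e_{\ell,j,b}$ to $e_{\ell,j,b+a+s_{\ell,j}}$ for all $j,b$, and fix the other coordinates. Module $a$ of layer $\ell<L$ is $(\Pi_\ell^a)^\top$, and module $a$ of layer $L$ is $(\Pi_L^aJ)^\top$. All modules have norm one, and
$$F_\alpha e_j=\sqrt{1-\rho^2}\,o_j+\frac\rho{\sqrt L}\sum_\ell e_{\ell,j,\alpha[\ell]+s_{\ell,j}}\qquad(j\le\kappa).\tag{4}$$
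We take $\pi$ uniform and use the target head $h_{\mathcal T}=\kappa^{-1/2}\sum_{j\le\kappa}e_j$.

**Lemma 5.** *(i) There is a head distribution satisfying Assumption 1 for which the distribution of the source task does not depend on $s$.*

*(ii) Let $s$ be uniform and $\rho^2=1\wedge\frac{\kappa\log|\mathcal A|}{2M}$. If the source information is independent of $s$, every estimator has $\mathbb E\mathcal R_{\mathcal T}\ge\frac1{40}\big(1\wedge\frac{\kappa\log|\mathcal A|}M\big)$.*

**Proof.** (i) Let the first $\kappa$ coordinates of $z$ be $\sqrt\kappa\,g\,e_j$, with $g\sim\mathcal N(0,1)$ and $j$ uniform on $[\kappa]$. Let the remaining coordinates be standard Gaussian, with all choices independent. Assumption 1 follows from (1) and tensorization. Given $z$, the task depends on $(\alpha,s)$ only through $(\alpha[\ell]+s_{\ell,j})_\ell$ for the single active index $j$. This vector is uniform for every $s$.

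(ii) The array $w_{\ell,j}=\alpha_{\mathcal T}[\ell]+s_{\ell,j}$ is uniform and independent of the source information. Put $n=\kappa L$. By (4),
$$\theta_{\mathcal T}=\theta_\circ+\frac{\rho}{\sqrt n}\sum_{\ell,j}e_{\ell,j,w_{\ell,j}}$$
for a fixed vector $\theta_\circ$. Comparing with target data generated by $\theta_\circ$ gives $I(w;\mathrm{data})\le M\rho^2/2\le\frac14n\log K$. Lemma 4 with $\gamma=2\rho^2/n$ gives risk at least $\rho^2/20$. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Fix $\alpha$ and $\|h\|\le1$. Put $e(z)=\operatorname{dist}(F_\alpha z,\mathcal U_1(\phi))$ and $\eta_\alpha^2=\mathbb E[e(z)^2\wedge\lambda^2]$. We claim that
$$\operatorname{dist}(F_\alpha h,\mathcal U_2(\phi))\le4\eta_\alpha/\lambda .$$
The distance is at most one, so we may assume $2\eta_\alpha<\lambda$. Take $t\in(2\eta_\alpha,\lambda)$. By Markov's inequality, $\mathbb P(e(z)>t)<1/4$. By Pinsker's inequality for the Gaussian component, the laws of $z$ and $z+\lambda h$ are within total variation distance $1/2$. Thus $\mathbb P(e(z+\lambda h)>t)<3/4$.

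Some $z$ therefore satisfies both $e(z)\le t$ and $e(z+\lambda h)\le t$. Subtracting the two approximants and dividing by $\lambda$ gives an element of $\mathcal U_2(\phi)$ within $2t/\lambda$ of $F_\alpha h$. Letting $t\downarrow2\eta_\alpha$ proves the claim. The theorem follows because $\mathbb E_\alpha\eta_\alpha^2=r\,\mathcal E_{\lambda^2/r}(\phi)$. ∎

### B.2 Proof of Theorem 2

Let $L=2n$, and use width $r+1$ with coordinates $0,\dots,r$. Every true pathway embeds the head into coordinates $0,\dots,r-1$.

Index the pathways of $\phi$ by $(s,t)\in\{\pm1\}^n\times\{\pm1\}^n$. Its transposed modules act on a head in the following order.

1. Embed the head as above, and erase coordinate $0$.
2. For $i=1,\dots,n$, add $s_i/\sqrt n$ times coordinate $i$ to coordinate $r$.
3. For $i=1,\dots,n$, add $t_i2^{-i}$ times coordinate $r$ to coordinate $0$.
4. Erase coordinate $r$.

Steps 1 and 4 are absorbed into the adjacent layers. With $\tau=\sum_it_i2^{-i}$, we obtain
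$$\mathcal V_{s,t}(\phi)=\Big\{v:\ v_r=0,\ \ v_0=\frac\tau{\sqrt n}\sum_{i=1}^ns_iv_i\Big\}.$$
The squared distance from $e_0$ to this subspace is $1/(1+\tau^2)\ge1/2$. Hence $\operatorname{Bias}_1(\phi)\ge1/2$.

For Gaussian $z$, choose $s_i=\operatorname{sign}z_i$ and put $A=n^{-1/2}\sum_{i=1}^n|z_i|$. The values of $\tau$ form a $2^{-n}$-net of $[-1,1]$. We can therefore make $|z_0-\tau A|$ at most $2^{-n}A$ when $|z_0|\le A$, and at most $|z_0|$ otherwise. This gives
$$r\,\mathcal E(\phi)\le n4^{-n}+\mathbb P(A\le\sqrt n/2)+\mathbb E\big[z_0^2\,\mathbf 1\{|z_0|>\sqrt n/2\}\big].$$
The variable $A$ is a $1$-Lipschitz function of $z$ with mean $\sqrt{2n/\pi}$. By Gaussian concentration, all three terms are $O(e^{-cL})$. ∎

### B.3 Proof of Theorem 3

Fix $\alpha$, and write $F=F_\alpha$ and $\nu=\nu_\alpha$. Let $a(z)$ be a measurably chosen nearest point to $Fz$ in $\mathcal U_1(\phi)$. Set
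$$\xi(z)=Fz-a(z),\qquad\eta^2=\mathbb E[\|\xi(z)\|^2\wedge\kappa].$$
Call $z$ *good* if $\|\xi(z)\|^2\le\kappa$. Let $\xi_0$ equal $\xi$ at good points and zero elsewhere. Then $\mathbb E\|\xi_0\|^2\le\eta^2$, and the bad points have measure at most $\eta^2/\kappa$. Assume for now that $\eta\le1/24$.

• **Step 1: A short displacement with mean close to $u$.** Fix a unit vector $u$ and let $Z=u^\top z$. Apply the Poincaré inequality to $n(1-e^{-Z^2/n})$ and let $n\to\infty$. This gives $\mathbb EZ^4\le1+4\kappa\le5\kappa$.

Let $f$ be $Z$ clipped to $[-3\sqrt\kappa,3\sqrt\kappa]$, and let $\bar f=f-\mathbb Ef$. Since $|Z-f|\le Z^2/(12\sqrt\kappa)$, we have $\mathbb E(Z-f)^2\le5/144\le1/25$. By isotropy and Cauchy–Schwarz,
$$\|\mathbb E[\bar fz]-u\|\le1/5,\qquad\mathbb E\bar f^2\le1,\qquad|\bar f|\le6\sqrt\kappa .$$
Put $\tau=1/(12\sqrt\kappa)$, and couple $z\sim\nu$ with $z'\sim(1+\tau\bar f)\nu$ by Lemma 3. Define
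$$\Delta=\frac{z'-z}\tau,\qquad\Xi=\frac{\xi_0(z')-\xi_0(z)}\tau .$$
Their means are $\mathbb E[\bar fz]$ and $\mathbb E[\bar f\xi_0]$. The law of $z'$ has density at most $3/2$ with respect to $\nu$. Therefore
$$\|\mathbb E\Delta-u\|\le\tfrac15,\quad\mathbb E\|\Delta\|^2\le2\kappa,\quad\|\mathbb E\Xi\|\le\eta,\quad\mathbb E\|\Xi\|^2\le5\eta^2/\tau^2=720\kappa\eta^2 .$$

• **Step 2: Sampling.** Let $\bar\Delta$ and $\bar\Xi$ be the averages over $m=\lceil100\kappa\rceil\le101\kappa$ independent pairs $(z_i,z_i')$. Then $\mathbb E\|\bar\Delta-u\|^2\le0.06$ and $\mathbb E\|\bar\Xi\|^2\le8.2\eta^2$. Markov's inequality and a union bound give
$$\mathbb P(\|\bar\Delta-u\|>\tfrac12)\le0.24,\qquad\mathbb P(\|\bar\Xi\|>6\eta)\le0.23,$$
$$\mathbb P(\text{some }z_i\text{ or }z_i'\text{ is bad})\le\frac{5m\eta^2}{2\kappa}\le0.44 .$$
Some outcome avoids all three events. For that outcome,
$$Fu=F(u-\bar\Delta)+\frac1{m\tau}\sum_{i=1}^m\big(a(z_i')-a(z_i)\big)+\bar\Xi .$$
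By homogeneity, every $u\in\mathbb R^r$ admits a decomposition
$$Fu=Fu'+g+e,\qquad \|u'\|\le\|u\|/2,\quad g\in\mathcal U_{2m}(\phi),\quad\|e\|\le6\eta\|u\|.$$

• **Step 3: Iteration.** The remainder $Fu'$ lies on the same true pathway, so we can decompose it again. Starting from $\|h\|\le1$, a total of $n=\lfloor k/(2m)\rfloor$ rounds gives $\operatorname{dist}(Fh,\mathcal U_k(\phi))\le2^{-n}+12\eta$. Since $n\ge k/(202\kappa)-1$,
$$\operatorname{dist}(Fh,\mathcal U_k(\phi))^2\le8e^{-k/(150\kappa)}+576\eta^2 .$$
This also holds when $\eta>1/24$, because the left side is at most one. Averaging over $\alpha$ proves the upper bound.

• **The converse.** The case $\kappa=1$ is trivial. Otherwise, use the shifted supernet with $L=1$, $K=\kappa$, $\rho=1$ and the heads of Lemma 5(i). Give $\bar\phi$ the shifts $s_{1,j}=j$, and give $\phi$ zero shifts. Both generate the same source distribution, so $\mathcal E(\phi)=0$.

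The target is $\kappa^{-1/2}\sum_je_{1,j,\alpha+j}$. Each $\mathcal V_\beta(\phi)$ is a coordinate subspace containing exactly one of these $\kappa$ coordinates. Any $k$ pathways therefore leave squared error at least $1-k/\kappa$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4

We first show that, for $b\ge1/r$,
$$\mathbb E\,\mathcal E_b(\hat\phi)\le2\,\mathbb E\mathcal R_{\rm MTL}+\frac{b(2\widetilde D+3)}T.\tag{5}$$
Let $\ell_\phi(\theta)$ be the squared distance from $\theta$ to the single-pathway predictors of $\phi$ with head norm at most $R$, truncated at $b$. Then $\mathcal E_b(\phi)\le\mathbb E_\theta\ell_\phi(\theta)$ and $\frac1T\sum_t\ell_{\hat\phi}(\theta_t)\le\mathcal R_{\rm MTL}$.

Moving every module by at most $\delta=1/(2rLRT)$ in operator norm changes $\ell_\phi$ by at most $2\sqrt b\,RL\delta\le b/T$. The supernets have a $\delta$-net of size at most $(3/\delta)^D=e^{\widetilde D}$.

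Since $e^{-x}\le1-x/2$ on $[0,1]$, each fixed $\phi$ satisfies
$$\mathbb E\exp\Big(\frac Tb\Big[\frac12\mathbb E_\theta\ell_\phi(\theta)-\frac1T\sum_t\ell_\phi(\theta_t)\Big]\Big)\le1 .$$
The expected maximum of the bracket over the net is thus at most $b\widetilde D/T$. Rounding $\hat\phi$ to the net proves (5).

Now condition on the source data and the target pathway. Apply (2) to the $|\mathcal A|^k$ sums of $k$ pathways, with $d=kr$ and $\Lambda_j=k\log|\mathcal A|$. After averaging,
$$\mathbb E\mathcal R_{\mathcal T}\lesssim\mathbb E\operatorname{Bias}_k(\hat\phi)+\frac{k(r+\log|\mathcal A|)}M .$$
Part (a) follows from Theorem 1, the remark on unit-norm heads, and (5) with $b=1/r$. Part (b) follows from Theorem 3 and (5) with $b=\kappa/r$. ∎

### C.2 Proof of Lemma 1

Condition on the source tasks. For a hypothesis $f$, let $\mathcal R(f)$ be its task-averaged excess risk. Let $S(f)$ be its total training loss minus that of the ground truth.

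A sample whose task vector has error $\Delta$, with $\|\Delta\|\le2$, contributes the factor $(1+\|\Delta\|^2/4)^{-1/2}\le e^{-\|\Delta\|^2/16}$ to $\mathbb Ee^{-S(f)/4}$. For any finite set $\mathcal F_0$ of hypotheses, it follows that
$$\mathbb E\max_{f\in\mathcal F_0}\big[NT\,\mathcal R(f)/16-S(f)/4\big]\le\log|\mathcal F_0|.$$
Form $\mathcal F_0$ from all pathway assignments and from nets of radius $1/(2LpNT)$ for the modules and heads. Then
$$\log|\mathcal F_0|\le T\log|\mathcal A|+(D+Tr)\log(6LpNT).$$
Rounding to $\mathcal F_0$ moves each task vector by at most $1/(pNT)$. It changes $NT\mathcal R$ by at most four. It changes $S$ by at most $(pNT)^{-1}\sum(4\|x\|^2+2|\zeta|\|x\|)$, summed over the training samples, and this has mean at most six. The empirical minimizer has $S\le0$, which completes the proof. ∎

### C.3 Proof of Theorem 5

**Upper bound.** Let $k=2r$. The learner generates a candidate subspace by drawing $t_1,\dots,t_k$ independently and uniformly from $[T]$ and taking $\operatorname{span}(\hat\theta_{t_1},\dots,\hat\theta_{t_k})$.

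Condition on the source data and on $\alpha_{\mathcal T}=\alpha$. Let $\varepsilon_\alpha$ be the average of $\|\hat\theta_t-\theta_t\|^2$ over the tasks on $\alpha$. All $k$ draws fall on $\alpha$ with probability $\pi(\alpha)^k$. Let $P$ be their law given this event. Put $G=\sum_i\bar h_{t_i}\bar h_{t_i}^\top$ and $\Sigma=\mathbb E_P\bar h_{t_1}\bar h_{t_1}^\top\succeq(c_0/r)I$.

The Cauchy–Binet formula gives
$$\mathbb E_P\det G=\frac{k!}{(k-r)!}\det\Sigma,\qquad\mathbb E_P\operatorname{adj}G=\frac{k!}{(k-r+1)!}\operatorname{adj}\Sigma .\tag{6}$$
Let $Q$ have density $\det G/\mathbb E_P\det G$ with respect to $P$. It has three properties.

1. Its density is at most $(2/c_0)^r$, because $\det G\le(\operatorname{tr}G/r)^r=2^r$ and $\mathbb E_P\det G\ge c_0^r$.
2. The matrix $G$ is invertible $Q$-almost surely, and (6) gives $\mathbb E_QG^{-1}\preceq\Sigma^{-1}/(r+1)\preceq I/c_0$.
3. Each $t_i$ has marginal density $\frac12+\frac1{2r}\bar h_t^\top\Sigma^{-1}\bar h_t\le1/c_0$ relative to its law under $P$. This follows from $\det(A+hh^\top)=\det A+h^\top\operatorname{adj}(A)h$ and (6) for $k-1$ draws.

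The coefficients $a_i=\bar h_{t_i}^\top G^{-1}h_{\mathcal T}$ satisfy $\sum_ia_i\theta_{t_i}=\theta_{\mathcal T}$ and $\|a\|^2=h_{\mathcal T}^\top G^{-1}h_{\mathcal T}$. By properties 2 and 3, with $Q$-probability at least $1/2$,
$$\|a\|^2\le4/c_0\qquad\text{and}\qquad\sum_i\|\hat\theta_{t_i}-\theta_{t_i}\|^2\le8r\varepsilon_\alpha/c_0 .$$
On this event, Cauchy–Schwarz places the candidate within squared distance $32r\varepsilon_\alpha/c_0^2$ of the target. By property 1, the learner draws such a candidate with probability at least $\frac12(c_0/2)^r\pi(\alpha)^{2r}$.

Apply (3) and average over $\alpha$, using $\mathbb E_\alpha\varepsilon_\alpha=\mathcal R_{\rm MTL}$ and $\mathbb E_\alpha\log(1/\pi(\alpha))\le\log|\mathcal A|$.

**Lower bound.** Use the shifted supernet with $\kappa=r$. Index the source tasks by $(\beta,j)\in\mathcal A\times[r]$. Task $(\beta,j)$ has head $e_j$ and pathway $(\beta[\ell]-s_{\ell,j})_\ell$. Each pathway then carries each of $e_1,\dots,e_r$ exactly once, so Assumption 2 holds with $c_0=1$. By (4), no task vector depends on $s$. Lemma 5(ii) gives the bound. ∎

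## D Proofs in Section 5

### D.1 Two Lemmas on Subspaces

The first lemma extracts pieces of the true pathways from the unlabeled task distribution. The second shows that these pieces cover every direction.

**Lemma 6.** *For every distribution $\mu$ on $\mathbb R^p$, there is a measurable map $\theta\mapsto S(\theta)$ into a countable family of subspaces with two properties. First, $\theta\in S(\theta)$. Second, for each fixed subspace $V$, we have $S(\theta)\subseteq V$ for $\mu$-almost every $\theta\in V$.*

**Proof.** Put $Z_{-1}=\emptyset$. For $d=0,\dots,p$, let $\mathcal S_d$ consist of the $d$-dimensional subspaces $S$ with $\mu(S\setminus Z_{d-1})>0$. Let $Z_d$ be the union of $Z_{d-1}$ and these subspaces. By construction,
$$\mu(V\setminus Z_d)=0\quad\text{whenever }\dim V\le d.\tag{7}$$
Two distinct members of $\mathcal S_d$ meet in dimension less than $d$. By (7), their parts outside $Z_{d-1}$ are disjoint up to null sets. Inductively, each $\mathcal S_d$ is countable and each $Z_d$ is measurable.

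For $\theta\in Z_d\setminus Z_{d-1}$, let $S(\theta)$ be the first member of $\mathcal S_d$ containing $\theta$. On the null set outside $Z_p$, put $S(\theta)=\mathbb R^p$. If $S\in\mathcal S_d$ is not contained in $V$, then $(S\cap V)\setminus Z_{d-1}$ is null by (7). A countable union over such $S$ proves the second property. ∎

**Lemma 7.** *Let $z$ satisfy Assumption 1. Let $z\mapsto Q(z)$ be a measurable map into a countable family of subspaces of $\mathbb R^r$, with $z\in Q(z)$. Then $\mathbb EP_{Q(z)}\succeq I/\kappa$.*

**Proof.** Fix a unit vector $u$ and $\delta>0$. Choose disjoint compact sets $C_1,\dots,C_n$ of total probability at least $1-\delta$, such that $Q$ has a constant value $Q_i$ on $C_i$. Choose smooth functions $\chi_i:\mathbb R^r\to[0,1]$ with disjoint compact supports and $\chi_i=1$ near $C_i$. With $v_i=u-P_{Q_i}u$, define
$$f_\tau(z)=u^\top z-\sum_i\chi_i(z)\,\tau\tanh(v_i^\top z/\tau).$$
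On $C_i$ we have $v_i^\top z=0$, so $\nabla f_\tau=P_{Q_i}u$. Everywhere, $\|\nabla f_\tau\|\le2+O(\tau)$ and $|f_\tau(z)-u^\top z|\le\tau$. The Poincaré inequality with $\tau\to0$ gives
$$1\le\kappa\big(\mathbb E\|P_{Q(z)}u\|^2+4\delta\big).$$
Now let $\delta\to0$. ∎

### D.2 Proof of Theorem 6

**Upper bound.** Let $\mu$ be the source distribution and $S$ the map of Lemma 6. Put $k=\lceil\kappa\log(2(r\wedge\varepsilon^{-1}))\rceil$. The learner draws $\theta^1,\dots,\theta^k\sim\mu$ independently and forms the candidate
$$W=S(\theta^1)+\dots+S(\theta^k).$$
If $\dim W>r$, it replaces $W$ by $\{0\}$.

Fix $\alpha_{\mathcal T}=\alpha$ with $\pi(\alpha)>0$. Condition on the event, of probability $\pi(\alpha)^k$, that all draws come from $\alpha$. Then $\theta^i=F_\alpha z_i/\sqrt r$ with independent $z_i\sim\nu_\alpha$. By Lemma 6, each $S(\theta^i)$ lies almost surely in the range of $F_\alpha$, so no replacement occurs.

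Let $Q_i$ be the preimage of $S(\theta^i)$ under $F_\alpha$. It contains $z_i$, so Lemma 7 gives $\mathbb EP_{Q_i}\succeq I/\kappa$. By independence, every $u$ obeys
$$\mathbb E\operatorname{dist}\Big(u,\sum_iQ_i\Big)^2\le\mathbb E\|(I-P_{Q_k})\cdots(I-P_{Q_1})u\|^2\le e^{-k/\kappa}\|u\|^2.\tag{8}$$

If $r>1/\varepsilon$, apply (8) to $u=h_{\mathcal T}$. If $r\le1/\varepsilon$, sum (8) over an orthonormal basis, which shows that $\sum_iQ_i$ has expected codimension at most $1/2$. In both cases, Markov's inequality gives $\operatorname{dist}(h_{\mathcal T},\sum_iQ_i)^2\le\varepsilon$ with probability at least $1/2$.

On that event, $\operatorname{dist}(\theta_{\mathcal T},W)^2\le\varepsilon$, because $F_\alpha$ is a contraction. Applying (3) with $d=r$ and $q=\pi(\alpha)^k/2$, and averaging over $\alpha$, we get
$$\mathbb E\mathcal R_{\mathcal T}\lesssim\varepsilon+\frac{r+k\log|\mathcal A|}M .$$
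Rescaling $\varepsilon$ by a constant proves the upper bound.

**Lower bound.** Lemma 5 gives worst-case risk at least $\frac1{40}(1\wedge\kappa\log|\mathcal A|/M)$.

For the term $r$, let all pathways be the same coordinate embedding and let the source heads be Gaussian. Take $h_{\mathcal T}=\rho w/\sqrt r$, with $w$ uniform on $\{\pm1\}^r$ and $\rho^2=1\wedge\frac{r\log2}{2M}$. Then $I(w;\mathrm{data})\le M\rho^2/2\le\frac14r\log2$. Lemma 4 with $\gamma=4\rho^2/r$ gives risk at least $\rho^2/10\ge\frac1{40}(1\wedge r/M)$.

Risk at most $\varepsilon<1/40$ therefore requires $M\ge\max(r,\kappa\log|\mathcal A|)/(40\varepsilon)$. ∎

### D.3 Proof of Theorem 7

• **Step 1: The heads.** Write $r=m^2$ and view heads as $m\times m$ matrices. Let $H\subseteq\{\pm1\}^m$ be a multiset of size at most $(2m)^4$ whose coordinates are uniform and four-wise independent. To obtain one, evaluate a uniformly random polynomial of degree at most three at $m$ points of a binary field of size at most $2m$, and keep one bit of each value.

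Put $z=\sigma\omega^\top$, with $\sigma,\omega$ independent and uniform on $H$. This distribution has mean zero and identity covariance, and
$$\mathbb E\langle A,z\rangle^4\le3\,\mathbb E\|A^\top\sigma\|^4\le9\|A\|_F^4.$$

• **Step 2: The supernet.** Draw independent uniform vectors $v_{\ell,a}\in\{\pm1\}^m$ for $\ell\in[L]$ and $a\in[K]$. The transposed network first makes $L$ copies of the head, each scaled by $L^{-1/2}$. This step is absorbed into layer $L$. Module $a$ of layer $\ell$ then multiplies copy $\ell$ on the left by $\rho\,e_1v_{\ell,a}^\top/\sqrt m$, where
$$\rho^2=\frac{Lr\log2}{4M}\le1 .$$
All modules are contractions. Take $\pi$ uniform and $h_{\mathcal T}=I_m/\sqrt m$. The nonzero entries of the target form the array $\rho w/(m\sqrt L)$, where $w=(v_{\ell,\alpha_{\mathcal T}[\ell]})_\ell$ is uniform on $\{\pm1\}^{Lm}$.

• **Step 3: The source reveals little about $w$.** Given $(\sigma,\omega)$, a source task depends on its pathway only through the numbers $v_{\ell,\alpha[\ell]}^\top\sigma$. Let $\Gamma_\ell$ record, for every $\sigma\in H$, the histogram of $(v_{\ell,a}^\top\sigma)_{a\in[K]}$. The source distribution is then a function of $\Gamma=(\Gamma_\ell)_\ell$.

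Each $\Gamma_\ell$ takes at most $(K+1)^{(m+1)|H|}$ values. Since $w$ is independent of $\alpha_{\mathcal T}$ and the $v_{\ell,a}$ are independent,
$$I(w;\Gamma)\le I(w;\Gamma\mid\alpha_{\mathcal T})=\frac1K\sum_{\ell,a}I(v_{\ell,a};\Gamma_\ell)\le\frac{L(m+1)|H|\log(K+1)}K .$$
For a suitable $K=m^{O(1)}$, this is at most $\frac18Lm\log2$.

• **Step 4: Conclusion.** The target data add at most $M\|\theta_{\mathcal T}\|^2/2=M\rho^2/(2m)=\frac18Lm\log2$ to the mutual information. Lemma 4 with $n=Lm$, $Q=2$ and $\gamma=4\rho^2/(Lr)$ gives
$$\mathbb E\mathcal R_{\mathcal T}\ge\frac{Lm\log2}{40M}.$$
The theorem follows because $m=\sqrt r$ and $\log|\mathcal A|=L\log K\lesssim L\log r$. ∎
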